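# Inter-Cluster Interference Makes Blind Hierarchical Over-the-Air Aggregation Scalable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical over-the-air aggregation in which $C$ clusters of $M$ single-antenna users reach a $K'$-antenna parameter server through $K$-antenna intermediate servers. All links undergo fast Rayleigh fading, and no transmitter knows its outgoing channel. We ask how many channel uses per model symbol, $T_1$ and $T_2$, the two hops need to deliver the exact sum at high signal-to-noise ratio. When the intermediate servers share their receive-side channel knowledge, we show that the achievable region converges, as $C$ grows, to
$$T_1\ge 1,\qquad \frac{M}{KT_1}+\frac{1}{K'T_2}\le 1.$$
The latency is therefore bounded independently of the number of clusters, whereas distributed zero-forcing needs order $\sqrt C$. Our scheme treats the fading channel as a storage code and the sum as a failed node to be repaired. Our converse covers all codes, and shows that for finite $C$ the operating points of the scheme are optimal within a factor $1+1/C$. Without inter-cluster interference, or without the shared channel knowledge, every code has latency at least linear in $C$.

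## I. Introduction

In federated learning, many mobile users (MUs) train one model, and a parameter server (PS) needs only the sum of their updates. Over-the-air (OTA) aggregation lets the wireless channel form this sum [2]. If every MU knows and inverts its channel, the time needed does not depend on the number of MUs. Under fast fading, the transmitters lack this channel state information (CSI). Blind aggregation [3] works without it by combining the signals of many receive antennas.

Aygün, Kazemi, Gündüz and Duman [1] extended blind aggregation to a hierarchy. The MUs form clusters around intermediate servers (ISs), the clusters interfere with one another, and the ISs reach the PS over a second blind hop. They bound the training error of one uncoded scheme. With a fixed number of antennas, its aggregation error contains interference terms that do not vanish as the signal-to-noise ratio (SNR) grows. Later work such as [4] also treats inter-cluster interference as a source of error. This leaves open how fast a blind hierarchy can deliver an accurate sum, and whether the time must grow with the number of clusters.

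High-SNR limits of wireless computation are known for several single-hop networks with CSI at the transmitters [5], [6]. For message delivery, relays that know their outgoing channels can align interference on behalf of blind sources [7]. Neither resource is available here.

Our scheme draws on distributed storage. Dimakis et al. [8] bounded the download needed to repair a failed node. Cadambe et al. [9] met this bound for exact repair, using the asymptotic alignment of Cadambe and Jafar [10]. The monomial projections in Section III come from these works. The cost of computing linear functions over finite fields is studied in [11] for Reed–Solomon coded data and in [12] for generic coefficient matrices. Our setting differs in that the MUs may use any code, fading decides what each IS holds, and the second hop is a shared blind channel.

Our converse uses a collision estimate of the kind found in aligned image sets [13] and in projection theorems [14]. We combine it with a maximizing choice of quantizer that resembles density restoration in communication complexity [15].

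This paper makes three contributions.

- We give an exact aggregation scheme for the network of [1] whose latency stays bounded as the number of clusters grows.
- We prove a converse for arbitrary codes at the MUs and the ISs. It matches the operating points of the scheme within a factor $1+1/C$ and determines the whole latency region as $C\to\infty$.
- We show that bounded latency requires both inter-cluster interference and the sharing of receive-side CSI among the ISs.

Section II defines the model and Section III describes the scheme. Section IV states the results, Section V evaluates them, and Section VI concludes. The main proofs are in the appendices.

## II. System Model

There are $C\ge2$ clusters, each with one IS and $M$ MUs, so there are $N=MC$ MUs in total. As in [1], every transmitter has one antenna, each IS has $K$ receive antennas, and the PS has $K'$. We assume $K'\le C$. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

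The first hop takes $n_1$ channel uses and the second takes $n_2$. IS $c$ and the PS receive, respectively,
$$\mathbf y_c[t]=\sum_{m=1}^N \mathbf h_{c,m}[t]x_m[t]+\mathbf z_c[t],\qquad \mathbf y_0[t]=\sum_{c=1}^C \mathbf g_c[t]x'_c[t]+\mathbf z_0[t].$$
Here $\mathbf h_{c,m}[t]\sim\mathcal{CN}(0,\beta_{c,m}I_K)$, $\mathbf g_c[t]\sim\mathcal{CN}(0,\beta_cI_{K'})$, and the noise entries are $\mathcal{CN}(0,1)$. All of these are independent. The large-scale gains are arbitrary fixed positive numbers. We write $\mathbf H$ and $\mathbf G$ for all channels of the first and second hop, and $X,X',Y_c,Y_0$ for the complete input and output sequences.

MU $m$ holds a quantized update $W_m$. The updates are independent and uniform on $\mathbb Z_Q^d$, so each has $b=d\log Q$ bits. The PS wants $S=\sum_mW_m \bmod Q$. A *code* consists of a choice of $Q,d,n_1,n_2$ and of arbitrary measurable maps as follows:

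- MU $m$ transmits a function of $W_m$.
- IS $c$ transmits a function of $(Y_c,\mathbf H)$.
- The PS outputs a function $\hat S$ of $(Y_0,\mathbf H,\mathbf G)$.

Every sequence transmitted on hop $i$ has energy at most $n_iP$. Randomized codes give no advantage, since their randomness can be fixed. The ISs need $\mathbf H$ only after the first hop has ended.

A *latency pair* $(T_1,T_2)$ is *achievable* if, for every $\varepsilon>0$ and all sufficiently large $P$, some code satisfies
$$\Pr[\hat S\ne S]\le\varepsilon,\qquad n_i\log P\le (T_i+\varepsilon)\,b\quad(i=1,2).\tag{1}$$
One unit of latency is the time a single MU would need to send its update over a point-to-point link. Our scheme recovers the ordinary integer sum, while our converses assume only that the modular sum is recovered. The results therefore hold for both tasks.

## III. Exact Hierarchical Aggregation

### A. Distributed Zero-Forcing

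As a benchmark, let the MUs transmit in batches of $jK$ to $j$ ISs. The sum is a linear combination of the received signals, and each of the $j$ ISs forwards its own part of that combination. For $K'\le j\le\min\{C,N/K\}$, this gives $T_1=N/(jK)$ and $T_2=j/K'$. The total is at least $2\sqrt{MC/(KK')}$.

### B. Aggregation by Repair

The benchmark makes every participating IS forward one number per sum. The case of two MUs shows how to avoid this. Let $R$ be the total number of IS antennas and let $\bar w=w_1+w_2$. Ignoring noise, antenna $i$ receives $h_{i,2}\bar w+(h_{i,1}-h_{i,2})w_1$. Divide this by $h_{i,1}-h_{i,2}$ and add the results over $R-1$ channel uses. The unwanted part is now the same single number at every antenna. Hence $R$ forwarded numbers determine $R-1$ sums.

We now describe the general scheme. Noise and scaling are treated in Appendix A.

*1) First hop.* Put $R=CK$ and $p=N-1$, and fix an integer $1\le k\le\min\{p,R-1\}$. Choose $\mathbf v_1,\dots,\mathbf v_p\in\mathbb C^k$ so that any $k$ of them are linearly independent.

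There are $B$ blocks of $p$ slots. In block $\ell$, MU $m$ has a symbol vector $\mathbf w_m(\ell)\in\mathbb C^k$ and sends $\mathbf v_t^T\mathbf w_m(\ell)$ in slot $t$. Let $\bar{\mathbf w}=\sum_m\mathbf w_m$.

Call a pair $a=(i,t)\in[R]\times[p]$ of an antenna and a slot a *row*, and write $t(a)=t$. Let $h_{a,m}$ be the channel from MU $m$ in row $a$. Set $f_a=h_{a,N}$ and $e_{a,m}=h_{a,m}-h_{a,N}$ for $m\in[p]$. Omitting the block index, row $a$ receives
$$y_a=f_a\mathbf v_{t(a)}^T\bar{\mathbf w}+\sum_{m=1}^{p}e_{a,m}\mathbf v_{t(a)}^T\mathbf w_m.\tag{2}$$

Let $\Gamma$ be the $Rp\times kp$ matrix that multiplies $(\mathbf w_1,\dots,\mathbf w_p)$ in (2). Let $\mathcal P$ be the $kp$ rows with $i\le k$, and let $\mathcal Q$ be the other rows. Define
$$\Delta=\det\Gamma_{\mathcal P},\qquad (\alpha_{a,a'})=\Gamma_{\mathcal Q}\operatorname{adj}\Gamma_{\mathcal P}.$$
These are polynomials of degree at most $kp$ in $e=(e_{a,m})$, and they do not involve $f$. For $a\in\mathcal Q$,
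$$\Delta y_a-\sum_{a'\in\mathcal P}\alpha_{a,a'}y_{a'}=\boldsymbol\phi_a^T\bar{\mathbf w},\qquad \boldsymbol\phi_a=\Delta f_a\mathbf v_{t(a)}-\sum_{a'\in\mathcal P}\alpha_{a,a'}f_{a'}\mathbf v_{t(a')}.\tag{3}$$

*2) Second hop.* Let $\mathcal M_\rho$ be the set of monomials in $e$ of degree at most $\rho$. Put
$$D=|\mathcal M_\rho|,\qquad D'=|\mathcal M_{\rho+kp}|,\qquad B=\lfloor (R-k)pD/k\rfloor.$$
For each of its rows $a$ and each $\psi\in\mathcal M_{\rho+kp}$, an IS forwards the number
$$\sum_{\ell=1}^B\psi(e(\ell))\,y_a(\ell).\tag{4}$$
The ISs transmit in round-robin order, $K'$ at a time, and the PS separates them by zero-forcing. By (3), fixed linear combinations of the numbers (4) give
$$\sum_{\ell=1}^B\psi(e(\ell))\,\boldsymbol\phi_a(\ell)^T\bar{\mathbf w}(\ell),\qquad a\in\mathcal Q,\ \psi\in\mathcal M_\rho.\tag{5}$$
The PS solves these equations for $\bar{\mathbf w}(1),\dots,\bar{\mathbf w}(B)$.

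## IV. Latency Analysis

**Theorem 1.** *For every integer $1\le k\le\min\{N-1,CK-1\}$, the pair*
$$T_1=\frac{N-1}{k},\qquad T_2=\frac{CK}{K'(CK-k)}$$
*is achievable. These pairs satisfy*
$$\frac{N-1}{CKT_1}+\frac1{K'T_2}=1.$$

The proof is in Appendix A.

**Theorem 2.** *Every achievable pair satisfies $T_1\ge1$, $T_2>0$, and*
$$\frac{N-1}{CKT_1}+\frac1{K'T_2}\le1+\frac1C.$$

The proof is in Appendix B. In particular, no code can reduce both latencies of a pair in Theorem 1 by a factor greater than $1+1/C$.

**Corollary 1.** *Fix $M,K,K'$ and let $C\to\infty$. The limits of achievable pairs are exactly the positive pairs with*
$$T_1\ge1,\qquad\frac{M}{KT_1}+\frac1{K'T_2}\le1.\tag{6}$$
*If $M\ge K$, the optimal total latency $T_1+T_2$ converges to*
$$\left(\sqrt{M/K}+\sqrt{1/K'}\right)^2.$$

*Proof.* Theorem 2 gives necessity. For a pair satisfying (6), take $k=\lceil (N-1)/T_1\rceil$. Then $k\le N-1$ and $k/(CK)\to M/(KT_1)<1$, so Theorem 1 applies for large $C$. Its pairs converge to $(T_1,T_2')$ with $T_2'\le T_2$, and increasing a latency preserves achievability.

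By Theorem 2 and the Cauchy–Schwarz inequality,
$$T_1+T_2\ge\frac{C}{C+1}\left(\sqrt{\frac{N-1}{CK}}+\sqrt{\frac1{K'}}\right)^2.\tag{7}$$
The limit of this bound is attained in (6) at $T_1=M/K+\sqrt{M/(KK')}$, which is at least 1 when $M\ge K$. ∎

**Remark 1.** Even if the second hop is not counted, (6) requires $T_1\ge M/K$. For $M\ge K$, the limiting optimal total is at most four times this value. The output of the scheme is the exact, equally weighted sum of the quantized updates, whatever the path losses.

The next theorem identifies what makes bounded latency possible.

**Theorem 3.** *Partition the clusters into $L$ groups of equal size.*

*(a) Suppose the groups do not interfere, that is, $\beta_{c,m}=0$ whenever IS $c$ and MU $m$ lie in different groups. Then every achievable pair satisfies $K'T_2\ge L$.*

*(b) Suppose all gains are positive, but each IS knows only the channels into the ISs of its own group. Then, even though the PS knows all channels, every achievable pair satisfies*
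$$\frac{CK}{L}\,T_1+K'T_2\ge N.$$

The proof is in Appendix D. With $L=C$, either restriction makes the total latency at least linear in $C$.

**Remark 2.** Weak interference suffices. Suppose the cross-cluster gains are multiplied by $P^{\theta-1}$ for some $0<\theta<1$, and that $C$ is even with $C/2\ge\max\{2,K'\}$. Split the clusters into two halves, and let the MUs of each half be served in turn by the ISs of the other half. Only cross links are used, so Theorem 1 applies at power $P^\theta$. The latencies are $2/\theta$ times those of Theorem 1 for $C/2$ clusters, and remain bounded.

**Remark 3.** The results concern one global aggregation without feedback, and the limit $P\to\infty$ is taken before $C\to\infty$. As with other asymptotic alignment schemes, the blocks are very long. We do not charge for distributing $\mathbf H$, which is costly when the channel changes every symbol. Under block fading, parallel copies of the scheme can use the same channel realizations and share this cost. Our converses are proved for fast fading only.

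## V. Numerical Results

The table evaluates the bounds on $T_1+T_2$ for $M=K=4$ and $K'=1$. Theorem 1 is used with $k=2C$ and Theorem 3 with $L=C$. The fourth row also uses $T_1\ge1$.

| | $C=4$ | $C=25$ | $C=100$ | $C=400$ |
|---|---|---|---|---|
| Lower bound (7) | 3.099 | 3.826 | 3.955 | 3.988 |
| Proposed scheme | 3.875 | 3.980 | 3.995 | 3.999 |
| Distributed zero-forcing | 4 | 10 | 20 | 40 |
| Any code, no interference | ≥ 5 | ≥ 26 | ≥ 101 | ≥ 401 |
| Any code, no CSI sharing | ≥ 4 | ≥ 25 | ≥ 100 | ≥ 400 |

With 100 clusters, the scheme is within about one percent of optimal. Removing the interference would make the best possible code more than 25 times slower.

## VI. Conclusions

We determined the high-SNR latency region of blind hierarchical OTA aggregation in the limit of many clusters. Exact aggregation takes bounded time although no node knows its outgoing channel. This is possible because the ISs overhear other clusters and can align the unwanted parts of what they hear. The factor $1+1/C$ at finite $C$ remains open, as does the size of the gain at moderate SNR and block length.

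## Appendix A: Proof of Theorem 1

**Lemma 1.** *Almost surely, the quantities (5) determine $\bar{\mathbf w}(1),\dots,\bar{\mathbf w}(B)$.*

*Proof.* First, $\Delta$ is not the zero polynomial. For $i\le k$, set $e_{(i,t),m}=1$ if $m\equiv t+i \pmod p$, and $0$ otherwise. After permuting rows, $\Gamma_{\mathcal P}$ is block diagonal. Each block consists of $k$ distinct vectors $\mathbf v_t^T$ and is therefore nonsingular.

The coefficients in (5) are polynomials in $(e(\ell),f(\ell))_{\ell\in[B]}$. These variables are an invertible linear image of the channels, so they have a joint density. It suffices to find one value at which the system has full column rank.

Choose the $e(\ell)$ so that every $\Delta(e(\ell))$ is nonzero and any $D$ or fewer of the vectors $(\psi(e(\ell)))_{\psi\in\mathcal M_\rho}$ are linearly independent. A generic choice works, because distinct monomials are linearly independent functions.

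List $\mathcal Q$ antenna by antenna, so that the slot index cycles through $1,\dots,p$. Repeat this list $D$ times, and take its first $B$ consecutive segments $\mathcal A_1,\dots,\mathcal A_B$ of length $k$. Each segment has $k$ distinct slots, and each row lies in at most $D$ segments. Set $f_a(\ell)=1$ for $a\in\mathcal A_\ell$, and $f_a(\ell)=0$ for all other rows, including those of $\mathcal P$.

For a fixed $a$, the $D$ quantities (5) now determine $\mathbf v_{t(a)}^T\bar{\mathbf w}(\ell)$ for every $\ell$ with $a\in\mathcal A_\ell$. For each $\ell$, this gives $k$ independent linear functions of $\bar{\mathbf w}(\ell)$. ∎

We now include noise. Fix $\rho$ and $0<\eta<1/2$. Take $Q=\lfloor P^{1/2-\eta}\rfloor$ and $d=2kB$. Use the entries of $W_m$, as integers in $\{0,\dots,Q-1\}$, for the real and imaginary parts of the $\mathbf w_m(\ell)$. Multiply all MU inputs by $P^{\eta/2}$. The power constraint holds for large $P$.

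Each number (4) has modulus at most $P^{(1-\eta)/2}$ times an almost surely finite random variable whose law depends on neither $P$ nor the data. An IS sends the number if its modulus is at most $\sqrt P$, and sends zero otherwise. With probability tending to one, no number is replaced.

On that event, the linear estimate of the sums at the PS has error $P^{-\eta/2}\xi$. By Lemma 1, $\xi$ is almost surely finite, and its law depends on neither $P$ nor the data. Rounding therefore gives the exact integer sums with probability tending to one.

Finally, $n_1=pB$, $n_2=\lceil RpD'/K'\rceil$, and $b/\log P\to(1-2\eta)kB$. Since $D=\binom{\rho+Rp^2}{Rp^2}$, we have $D'/D\to1$ as $\rho\to\infty$. Taking $\rho$ large and $\eta$ small gives $T_1=p/k$ and $T_2=R/(K'(R-k))$. ∎

## Appendix B: Proof of Theorem 2

Fix a code satisfying (1). We write $u\lesssim v$ if
$$u\le v+c_0\big[(n_1+n_2)\log\log P+\varepsilon b\big],$$
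where $c_0$ depends only on the network. After division by $b$, the extra term vanishes as $P\to\infty$ and then $\varepsilon\to0$. Fano's inequality gives
$$H(S\mid Y_0,\mathbf H,\mathbf G)\lesssim0.\tag{8}$$

Given the other updates, $S$ determines $W_1$. Since MU 1 has one antenna,
$$b\lesssim I(W_1;Y_1,\dots,Y_C\mid W_2,\dots,W_N,\mathbf H)\lesssim n_1\log P.$$
Hence $T_1\ge1$.

### Quantizing the inputs

Let $X=(\mathbf x[t])_{t\in[n]}$ be the input of either hop, with $\mathbf x[t]\in\mathbb C^\nu$ and $\sum_t\|\mathbf x[t]\|^2\le\nu nP$. A *profile* is a vector $s\in\mathbb Z_{\ge0}^n$ with
$$|s|:=2\sum_ts_t\le n\log(4+4\nu P).$$
The number $\Pi$ of profiles is $(O(\log P))^n$, so every random profile has entropy $\lesssim0$.

The *$s$-cell* of $X$ is indexed by $(\lfloor\mathbf x[t]/2^{s_t}\rfloor)_t$, with the floor applied to each real and imaginary part. Let $[X]_s$ denote $s$ together with this index.

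Let $s^0_t$ be the least nonnegative integer such that all real coordinates of $\mathbf x[t]$ have modulus below $2^{s^0_t}$. Then $2s_t^0\le\log(4+4\|\mathbf x[t]\|^2)$, so $s^0$ is a profile by Jensen's inequality. Put $X^0=[X]_{s^0}$. Its cell indices lie in $\{-1,0\}$, so $H(X^0)\lesssim0$.

A *$\lambda$-antenna observation* of $X$ is a sequence $\mathbf y[t]=\mathbf F[t]\mathbf x[t]+\mathbf z[t]\in\mathbb C^\lambda$ whose channel $\mathbf F$ and noise $Z$ are distributed as at $\lambda$ receive antennas of that hop. We allow the pair $(\mathbf F,Z)$ to depend on $X$. For every random profile $s$,
$$h(Y\mid[X]_s,\mathbf F)\lesssim\lambda\,\mathbb E|s|.\tag{9}$$
To see this, subtract $\mathbf F[t]$ times the corner of the cell from $\mathbf y[t]$, and divide by $2^{s_t}$. The result has bounded second moment per channel use, and hence entropy at most $O(n)$. Undoing the scaling adds $\lambda\mathbb E|s|$.

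The next lemma finds a profile for which (9) is tight, even with side information.

**Lemma 2.** *Fix $\lambda$, and let $A$ be a random variable that determines $[X]_r$ for some random profile $r$. There is a profile $s\le r$, which is a function of $(A,X)$, such that*
$$H([X]_s\mid A)\lesssim\lambda\,\mathbb E(|r|-|s|).\tag{10}$$
*Moreover, every $\lambda$-antenna observation with $I(\mathbf F,Z;A,X)\lesssim0$ satisfies*
$$h(Y\mid A,\mathbf F)\gtrsim H([X]_s\mid A)+\lambda\,\mathbb E|s|,\tag{11}$$
$$h(Y\mid A,[X]_s,\mathbf F)\gtrsim\lambda\,\mathbb E|s|.\tag{12}$$

The proof is in Appendix C. We first use the lemma to replace the second hop by discrete messages.

**Lemma 3.** *There is a random profile $s'$ such that $V=[X']_{s'}$ satisfies*
$$H(S\mid V,\mathbf H)\lesssim0,\qquad H(V\mid\mathbf H)\lesssim K'n_2\log P.\tag{13}$$

*Proof.* Apply Lemma 2 to $X'$ with $A=(S,\mathbf H,X'^{\,0})$ and $\lambda=K'$. The channel and noise of the second hop are independent of $(A,X')$. By (12) and (9),
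$$h(Y_0\mid S,V,\mathbf H,\mathbf G)\gtrsim K'\mathbb E|s'|\gtrsim h(Y_0\mid V,\mathbf H,\mathbf G).$$
Thus $I(S;Y_0\mid V,\mathbf H,\mathbf G)\lesssim0$. The first claim follows from (8), because $\mathbf G$ is independent of $(S,V,\mathbf H)$. Next, (11), (8) and the power constraint give
$$H(V\mid\mathbf H)\lesssim b+H(V\mid A)\lesssim b+h(Y_0\mid S,\mathbf H,\mathbf G)\lesssim h(Y_0\mid\mathbf H,\mathbf G)\lesssim K'n_2\log P.\qquad∎$$

Let $V_c$ consist of $s'$ and the quantized input of IS $c$, so that $V=(V_1,\dots,V_C)$. Since $V_c$ is a function of $(Y_c,\mathbf H,s')$,
$$H(V_c\mid Y_c,\mathbf H)\lesssim0.\tag{14}$$

From now on, $X$ is the input of the first hop. Call a discrete variable $U$ *separable* if it has the form $(\Sigma,U^1,\dots,U^N)$, where $H(\Sigma)\lesssim0$ and $U^m$ is a function of $(W_m,\Sigma)$. Any tuple of boundedly many variables $[X]_s$ is separable.

**Lemma 4.** *If $U$ is separable, then $H(U)\gtrsim N\,I(S;U)$. Hence $H(U\mid S)\gtrsim(N-1)I(S;U)$.*

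*Proof.* The sum $S$ is independent of the tuple $W_{-m}$ of all updates other than $W_m$. Therefore
$$I(S;U)\le H(U\mid W_{-m})\le H(\Sigma)+H(U^m\mid\Sigma,U^1,\dots,U^{m-1}).$$
Sum over $m$. ∎

### Step 1: Splitting the code into layers

Put $U_0=X^0$. For $j=1,\dots,C$, apply Lemma 2 with $A=(S,U_{j-1})$, $r=s^{j-1}$ and $\lambda=jK$. Call the resulting profile $s^j$, and put $U_j=(U_{j-1},[X]_{s^j})$. Each $U_j$ is separable and is a function of the updates alone.

Let $E_j=H(S\mid U_j)$. This sequence is nonincreasing and lies in $[0,b]$. We can therefore define a random index $J\in[C]$ by
$$\Pr[J>j]=E_j/b,\qquad 1\le j<C.$$

For the rest of this appendix, all entropies are conditioned on $\mathbf H$. This does not change quantities that involve only $S$ and the $U_j$.

For any set $\mathcal J$ of $j$ ISs, (12) and (9) give
$$h(Y_{\mathcal J}\mid U_j,S)\gtrsim jK\,\mathbb E|s^j|\gtrsim\sum_{c\in\mathcal J}h(Y_c\mid U_j).$$
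Equivalently, $\sum_{c\in\mathcal J}I(Y_c;S,Y_{\mathcal J\cap[c-1]}\mid U_j)\lesssim0$. By (14), the same holds with each $Y_c$ replaced by $V_c$. Thus
$$\sum_{c\in\mathcal J}H(V_c\mid U_j)\lesssim H(V_{\mathcal J}\mid U_j,S),\qquad|\mathcal J|=j.\tag{15}$$

### Step 2: The cost of the second hop

For $1\le j<C$, put $I_j=I(V;U_{j+1}\mid U_j,S)$. We combine (15) with $H(V_{\mathcal J}\mid U_{j+1},S)\le\sum_{c\in\mathcal J}H(V_c\mid U_{j+1})$ to obtain
$$\sum_{c\in\mathcal J}I(V_c;U_{j+1}\mid U_j)\lesssim I(V_{\mathcal J};U_{j+1}\mid U_j,S)\le I_j.$$
Averaging over all $\mathcal J$ of size $j$ gives $\sum_{c=1}^CI(V_c;U_{j+1}\mid U_j)\lesssim(C/j)I_j$. Using the chain rule, and (15) with $\mathcal J=[C]$, we get for every $j\in[C]$
$$H(V\mid U_j)\le\sum_{c=1}^CH(V_c\mid U_j)\lesssim H(V\mid U_C,S)+\sum_{i=j}^{C-1}\frac CiI_i.$$
On the other hand,
$$H(V\mid U_j,S)=H(V\mid U_C,S)+\sum_{i=j}^{C-1}I_i.$$
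Subtracting and using (13),
$$E_j\lesssim I(S;V\mid U_j)\lesssim\sum_{i=j}^{C-1}\frac{C-i}{i}I_i.\tag{16}$$
In particular, $E_C\lesssim0$.

Let $a_j=C/(C+1-j)$. This sequence is increasing, $a_1=1$, and $a_{i+1}-a_1=i/(C-i)$. Multiplying (16) by $a_{j+1}-a_j$ and summing gives
$$\sum_{j=1}^{C-1}(a_{j+1}-a_j)E_j\lesssim\sum_{i=1}^{C-1}I_i\le H(V\mid S).$$
By (13), $K'n_2\log P\gtrsim H(V)\gtrsim b+H(V\mid S)$. Hence
$$K'n_2\log P\gtrsim b+\sum_{j=1}^{C-1}(a_{j+1}-a_j)E_j=b\,\mathbb E\!\left[\frac{C}{C+1-J}\right].\tag{17}$$

### Step 3: The cost of the first hop

By (10), $H(U_j\mid U_{j-1},S)/j\lesssim K\,\mathbb E(|s^{j-1}|-|s^j|)$. The right side telescopes, so
$$\begin{aligned}Kn_1\log P&\gtrsim\sum_{j=1}^C\frac{H(U_j\mid S)-H(U_{j-1}\mid S)}{j}\\&=\sum_{j=1}^{C-1}\left(\frac1j-\frac1{j+1}\right)H(U_j\mid S)+\frac{H(U_C\mid S)}{C}-H(U_0\mid S).\end{aligned}$$
Lemma 4 gives $H(U_j\mid S)\gtrsim(N-1)(b-E_j)$. Since $E_C\lesssim0$ and $H(U_0)\lesssim0$,
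$$Kn_1\log P\gtrsim(N-1)\,b\,\mathbb E[1/J].\tag{18}$$

### Step 4: Combining the costs

Apply Jensen's inequality to (17) and (18), and divide by $b$. Take a sequence of codes with $\varepsilon\to0$ and $P\to\infty$ along which $\mathbb EJ$ converges to some $\bar J\in[1,C]$. Then
$$KT_1\ge\frac{N-1}{\bar J},\qquad K'T_2\ge\frac{C}{C+1-\bar J}.$$
Therefore $(N-1)/(KT_1)+C/(K'T_2)\le C+1$, which is the claim. ∎

## Appendix C: Proof of Lemma 2

Let $\mu$ be the conditional law of $X$ given $A$. It is supported on the $r$-cell of $X$. For a profile $u\le r$, consider the $u$-cells whose indices differ from that of $X$ by at most one in every real coordinate, and let $w(u)$ be their total $\mu$-mass. Choose $s\le r$ to maximize
$$w(s)\,2^{-\lambda|s|},$$
breaking ties lexicographically.

For a fixed $u$, every point lies in the neighborhoods of $9^{\nu n}$ cells. Given $A$, the weights $w(u)/(9^{\nu n}\Pi)$, indexed by profiles and cells, therefore sum to at most one. Gibbs' inequality gives
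$$H([X]_s\mid A)\lesssim\mathbb E[-\log w(s)].\tag{19}$$
Since $w(r)=1$, maximality gives $-\log w(s)\le\lambda(|r|-|s|)$. This proves (10).

Put $\iota=I(\mathbf F,Z;A,X)$. Let $\mathbb Q$ be the law with the same marginals under which $(\mathbf F,Z)$ is independent of $(A,X)$. The divergence of the true law from $\mathbb Q$ is $\iota$. Under $\mathbb Q$, the density of $Y$ given $(A,\mathbf F)$ is
$$q(y\mid A,\mathbf F)=\int\varphi(y-\mathbf F\tilde x)\,d\mu(\tilde x),$$
where $\varphi$ is the noise density. Define $\kappa(A,X)=\mathbb E_{\mathbb Q}[q(Y\mid A,\mathbf F)\mid A,X]$.

By data processing for divergence, $h(Y\mid A,\mathbf F)\ge\mathbb E[-\log q]-\iota$. Since $\mathbb E_{\mathbb Q}[q/\kappa]=1$, the Donsker–Varadhan inequality gives $\mathbb E\log(q/\kappa)\le\iota$. Hence
$$h(Y\mid A,\mathbf F)\ge\mathbb E[-\log\kappa]-2\iota.\tag{20}$$

Let $\sigma^2_{i,m}>0$ be the variance of entry $(i,m)$ of $\mathbf F[t]$. Gaussian integration gives
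$$\kappa=\int\prod_{t=1}^n\prod_{i=1}^\lambda\frac{1}{\pi\left(2+\sum_m\sigma^2_{i,m}|x_m[t]-\tilde x_m[t]|^2\right)}\,d\mu(\tilde x).$$
For each $\tilde x$, let $u_t$ be the least nonnegative integer such that all real coordinates of $\mathbf x[t]-\tilde{\mathbf x}[t]$ have modulus at most $2^{u_t}$. Then $u\le r$, because both points lie in one $r$-cell, and $\tilde x$ lies in the set measured by $w(u)$.

If $u_t\ge1$, some coordinate difference exceeds $2^{u_t-1}$. If $u_t=0$, each denominator at time $t$ is at least $2\pi$. The integrand is therefore at most $c_1^n2^{-\lambda|u|}$ for a constant $c_1$, and
$$\kappa\le c_1^n\sum_{u\le r}w(u)2^{-\lambda|u|}\le c_1^n\,\Pi\,w(s)2^{-\lambda|s|}.$$
Together with (19) and (20), this proves (11). Conditioning on $[X]_s$ lowers the entropy of $Y$ by at most $H([X]_s\mid A)$, which gives (12). ∎

## Appendix D: Proof of Theorem 3

We keep the notation of Appendix B and show all conditioning on $\mathbf H$ explicitly. Lemma 3 uses only the gains of the second hop, so it applies in both parts. A superscript $(l)$ collects the variables of the ISs in group $l$. The superscripts $(-l)$ and $(<l)$ collect those of all other groups and of all earlier groups.

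*Part (a).* The pair $(\mathbf H,Y^{(-l)})$ does not involve the updates of group $l$, so it is independent of $S$. By (13) and (14),
$$b\lesssim I(S;V\mid\mathbf H,Y^{(-l)})\le H(V\mid\mathbf H,Y^{(-l)})\lesssim H(V^{(l)}\mid\mathbf H,V^{(-l)}).$$
Summing over $l$ gives $Lb\lesssim H(V\mid\mathbf H)\lesssim K'n_2\log P$.

*Part (b).* Put $\lambda=CK/L$. Now $V^{(l)}$ is a function of $(Y^{(l)},\mathbf H^{(l)},s')$. Apply Lemma 2 to $X$ with $A=(S,V,\mathbf H,X^0)$, and let $U=[X]_s$ be the result. Since $X$ is independent of $\mathbf H$, we have $I(U;\mathbf H)\le H(s)\lesssim0$. By (10) and (13),
$$H(U)\lesssim H(V\mid\mathbf H)+H(S\mid V,\mathbf H)+H(U\mid S,V,\mathbf H)\lesssim(K'n_2+\lambda n_1)\log P.\tag{21}$$

We show that $U$ alone essentially determines $S$. For $1\le l\le L+1$, let
$$\Omega_l=(U,s',V^{(<l)},\mathbf H^{(<l)}),\qquad A_l=(S,\Omega_l).$$
Fix $l\le L$. The channel and noise of group $l$ are independent of the updates and of $(Y^{(<l)},\mathbf H^{(<l)})$, taken together. The pair $(A_l,X)$ is a function of these variables and $(s,s')$. Therefore
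$$I(\mathbf H^{(l)},Z^{(l)};A_l,X)\le H(s,s')\lesssim0.\tag{22}$$

Apply Lemma 2 again, with side information $A_l$ and $r=s$, to obtain a profile $u$. Let $(\tilde Y,\tilde{\mathbf F})$ be a further $\lambda$-antenna observation of $X$, with channel and noise independent of everything else. Then
$$\begin{aligned}h(Y^{(l)}\mid A_l,\mathbf H^{(l)})&\overset{(a)}{\gtrsim}H([X]_u\mid A_l)+\lambda\mathbb E|u|\overset{(b)}{\gtrsim}h(\tilde Y\mid A_l,\tilde{\mathbf F})\\&\overset{(c)}{\ge}h(\tilde Y\mid A,U,\tilde{\mathbf F})\overset{(d)}{\gtrsim}\lambda\mathbb E|s|\overset{(e)}{\gtrsim}h(Y^{(l)}\mid\Omega_l,\mathbf H^{(l)}).\end{aligned}$$
Here (a) follows from (11) and (22), and (b) and (e) follow from (9). Step (c) holds because $(A,U)$ determines $A_l$. Step (d) is (12) for the first application of Lemma 2.

Thus $I(S;Y^{(l)}\mid\Omega_l,\mathbf H^{(l)})\lesssim0$. By (22), also $I(S;\mathbf H^{(l)}\mid\Omega_l)\lesssim0$. Since $\Omega_{l+1}$ is a function of $(\Omega_l,Y^{(l)},\mathbf H^{(l)})$, it follows that $H(S\mid\Omega_l)\lesssim H(S\mid\Omega_{l+1})$. Chaining over $l$,
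$$H(S\mid U)\lesssim H(S\mid\Omega_1)\lesssim H(S\mid\Omega_{L+1})\le H(S\mid V,\mathbf H)\lesssim0.$$
Lemma 4 now gives $H(U)\gtrsim Nb$. With (21), this yields $\lambda T_1+K'T_2\ge N$. ∎
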